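# Extensive-Rank Matrix Denoising Without Rotational Invariance or Known Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the separation of an extensive-rank matrix from i.i.d. non-Gaussian noise. For rotationally invariant signals, known priors, and finite-variance noise, He, Chen, Ma, Zhang, and Yuan derived the recovery threshold of orthogonal approximate message passing (OAMP) from a Gaussian equivalence conjecture. We prove this threshold unconditionally and for a much larger class of signals. The row and column spaces may be deterministic, subject to an averaged incoherence condition, and the signal may have non-Gaussian i.i.d. factors. The same threshold is attained by an iteration that sees only the observed matrix, with no moment or regularity condition on the noise. For Gaussian columns in a fixed subspace under Bernoulli–Gaussian noise, our incoherence condition is necessary and sufficient for Gaussian equivalence. The conjecture, at every iteration, follows as a special case.

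## I. Introduction

Matrix denoising asks for an estimate of a structured matrix from a corrupted copy of its entries. When the rank is proportional to the dimension and the noise is Gaussian, a rotationally invariant (RI) signal is optimally estimated by shrinking singular values [1], [2]. For other noise laws, this rotationally invariant estimator (RIE) need not be optimal [3]. An extreme case is robust principal component analysis (PCA), where sparse noise can be removed entirely [4].

He et al. [5] combined the RIE with an entrywise denoiser in an OAMP iteration [6]. Their main theorem determines when the associated state evolution (SE) converges to zero. It describes the algorithm only under their Gaussian equivalence conjecture, and it assumes an RI signal, known priors, and noise of finite variance.

Speicher and Wendel [7] had obtained Gaussian equivalence for one entrywise function of an RI matrix. The closest subsequent work is by Yun and Dudeja [8]. They confirm the predictions of [5] for the first three denoising steps (entrywise, spectral, entrywise), for symmetric RI signals and channels with $2+\epsilon$ moments. They also allow non-additive channels, which we do not treat. A recovery threshold, however, requires arbitrarily many steps. Universality results for semi-random and deterministic matrices [9]–[11] concern iterations on vectors driven by a fixed matrix. Here the matrix itself is transformed at every step.

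*Contributions.* We prove the recovery theorem of [5] for the algorithm itself and for signals $L=AMB^\top$, where $A$ and $B$ are deterministic and only the core $M$ is random. We show that neither prior needs to be known and that the noise law may be arbitrary. We also show that the condition on $A$ is sharp in a basic robust PCA model.

The proof rests on a class of matrix-valued Wiener chaoses that is closed under matrix and entrywise products. Within this class, Wick-ordered matrix products have asymptotically Gaussian entries, and Wick-ordered entrywise products behave spectrally like Gaussian matrices. We borrow the use of small contractions from [12], the use of tensor flattenings from [13], [14], and their connection with freeness from [15]. Learning divergence-free denoisers by least squares is due, in compressed sensing, to Xue, Ma, and Yuan [16], and is a form of score matching [17].

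All proofs are in the appendices.

## II. Model and Assumptions

We observe
$$Y=L+S\in\mathbb R^{m\times n},\qquad m\le n,\qquad m/n\to\beta\in(0,1].$$
The entries of $S$ are independent of $L$ and are i.i.d. copies of a variable $\mathsf S$. Its law is arbitrary, except that it is not a point mass.

Write $\langle F,F'\rangle:=\operatorname{tr}(F^\top F')/(mn)$ and $|F|^2:=\langle F,F\rangle$. Let $\mu_n(F)$ be the empirical law of the singular values of $F/\sqrt n$. Limits of random quantities are in probability.

Consider a sequence of deterministic matrices $P$ with $N$ rows and a comparable number of columns. We call it *bounded* if $\|P\|_{\rm op}=O(1)$, and *diffuse* if in addition
$$\frac1N\sum_{i,j}P_{ij}^4\to0 .$$
For bounded $P$, this is equivalent to $N^{-1}\sum_i\max_j|P_{ij}|\to0$. We call a square $P$ *flat* if $P-cI$ is diffuse for some constant $c$. In that case $N^{-1}\operatorname{tr}P\to c$.

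**Assumption 1.** The signal is $L=AMB^\top$, where $A\in\mathbb R^{m\times r}$ and $B\in\mathbb R^{n\times r'}$ are deterministic and bounded, and $r/n$ and $r'/n$ have finite positive limits. All powers of $AA^\top$ and $BB^\top$ are flat. One of the following holds:

- (a) $M$ is bi-rotationally invariant, and $\mu_n(M)$ converges in the Wasserstein distance $W_2$ to a deterministic law with compact support.
- (b) $M$ has i.i.d. entries from a fixed centered law of finite variance, and $(AA^\top)^kA$ is diffuse for every $k\ge0$.

The model of [5] is case (a) with $A=I$ and $B=I$. Under Assumption 1, $\mu_n(L)$ converges in $W_2$ to a deterministic law with compact support (Appendix B). We assume that its second moment $p_L$ is positive.

## III. OAMP Algorithms and State Evolution

### A. The Two Modules

For an odd function $\varphi$ and a thin SVD $R=U\operatorname{diag}(\sigma_i)V^\top$, put
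$$\varphi[R]:=\sqrt n\,U\operatorname{diag}\big(\varphi(\sigma_i/\sqrt n)\big)V^\top .$$
From $L^1:=0$, we iterate
$$\begin{aligned}
R_s^t&=Y-L^t,& S^t&=R_s^t-\psi_t(R_s^t),\\
R_L^t&=Y-S^t,& L^{t+1}&=R_L^t-\varphi_t[R_L^t],
\end{aligned}\tag{1}$$
where $\psi_t$ acts entrywise. Two Gaussian reference channels guide the choice of $\psi_t$ and $\varphi_t$.

*1) Entrywise channel.* Let $\mathsf R_\tau=\mathsf S+\mathsf Z$, with $\mathsf Z\sim\mathcal N(0,\tau)$ independent of $\mathsf S$. Let $q_\tau$ be its density, and set
$$\xi_\tau:=-q_\tau'/q_\tau,\qquad J_s(\tau):=\mathbb E\,\xi_\tau(\mathsf R_\tau)^2 .$$
Then $\tau\xi_\tau(\mathsf R_\tau)=\mathbb E[\mathsf Z\mid\mathsf R_\tau]$.

*2) Spectral channel.* Let $\mu_\tau$ be the limit of $\mu_n(L+\sqrt\tau G)$, where $G$ is an independent standard Gaussian matrix. A hat denotes symmetrization of a measure. Set
$$b_\tau(s):=\frac{1-\beta}{s}+2\beta\,{\rm p.v.}\!\int\frac{\hat\mu_\tau(du)}{s-u},\qquad J_L(\tau):=\int b_\tau^2\,d\mu_\tau .$$
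The RIE of [2] uses the shrinker $s-\tau b_\tau(s)$.

For $\bullet\in\{s,L\}$, the MSE ratio and the transfer function of [5] are
$$a_\bullet(\tau)=1-\tau J_\bullet(\tau),\qquad \Phi_\bullet(\tau)=\frac1{J_\bullet(\tau)}-\tau=\frac{\tau a_\bullet(\tau)}{1-a_\bullet(\tau)} .$$
We use the following known facts.

**Lemma 1 (Reference channels).**

1. The law $\mu_\tau$ has compact support and a bounded density. The shrinker extends from this support to a bounded continuous odd function.
2. The function $a_L$ is continuous and strictly decreasing, with $0<a_L(\tau)\le p_L/(p_L+\tau)$. The function $\Phi_L$ is nondecreasing.
3. The function $a_s$ is continuous with values in $(0,1)$, and $\Phi_s$ is nondecreasing.

Parts 1 and 2 are from [5, Lemmas 1–3, Apps. A and B]. Their proofs use only that the limiting spectrum has compact support and $p_L>0$. In part 3, continuity is from [18, Prop. 7], and monotonicity is Stam's inequality $1/J_s(\tau+u)\ge1/J_s(\tau)+u$ [19]. We use part 1 to extend $b_\tau$ to a continuous odd function of linear growth.

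### B. Known and Learned Denoisers

The OAMP algorithm of [5] is (1) with
$$\psi_t=\frac{\xi_{\tau_L^t}}{J_s(\tau_L^t)},\qquad \varphi_t=\frac{b_{\tau_s^t}}{J_L(\tau_s^t)},$$
where the variances are given by (4) below. We call this the iteration of *order $K=\infty$*.

The iteration of finite order $K\ge1$ uses only $Y$. For an odd $C^1$ function $\varphi$ with bounded derivative, define
$$\operatorname{Div}_\mu(\varphi):=(1-\beta)\int\frac{\varphi(s)}s\,\mu(ds)+\beta\iint\frac{\varphi(s)-\varphi(u)}{s-u}\,\hat\mu(ds)\hat\mu(du).$$
This is weakly continuous in $\mu$. By the divergence formula of [20], the divergence of $R\mapsto\varphi[R]$ equals $mn\,(\operatorname{Div}_{\mu_n(R)}(\varphi)+o(1))$, uniformly in $R$. Symmetrizing the principal value gives
$$\operatorname{Div}_{\mu_\tau}(\varphi)=\int\varphi\, b_\tau\,d\mu_\tau .\tag{2}$$

Let $\mathcal D_s^K$ be the polynomials in $\tanh$ of degree at most $K$, and let $\mathcal D_L^K$ be the odd ones. Choose
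$$\begin{aligned}
\psi_t&=\arg\min_{\psi\in\mathcal D_s^K}\Big\{|\psi(R_s^t)|^2:\ \tfrac1{mn}\textstyle\sum_{i,j}\psi'(R^t_{s,ij})=1\Big\},\\
\varphi_t&=\arg\min_{\varphi\in\mathcal D_L^K}\Big\{|\varphi[R_L^t]|^2:\ \operatorname{Div}_{\mu_n(R_L^t)}(\varphi)=1\Big\},
\end{aligned}\tag{3}$$
with $m/n$ in place of $\beta$ and with ties broken arbitrarily. Each iteration needs one SVD and two least-squares problems in at most $K+1$ unknowns.

### C. State Evolution and Gaussian Equivalence

Let $\xi_\tau^K$ and $b_\tau^K$ be the orthogonal projections of $\xi_\tau$ and $b_\tau$ onto $\mathcal D_s^K$ and $\mathcal D_L^K$. The projections are taken in $L^2$ of the law of $\mathsf R_\tau$ and in $L^2(\mu_\tau)$, respectively. Let $J_\bullet^K(\tau)$ be their squared norms, and put $\Phi^K_\bullet(\tau):=1/J^K_\bullet(\tau)-\tau$. For $K=\infty$, no projection is taken. Define
$$\tau_L^1=p_L,\qquad \tau_s^t=\Phi_s^K(\tau_L^t),\qquad \tau_L^{t+1}=\Phi_L^K(\tau_s^t).\tag{4}$$
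These variances are positive, since $\Phi_\bullet^K\ge\Phi_\bullet>0$.

**Theorem 1 (Gaussian equivalence).** *Let Assumption 1 hold. Suppose that $K<\infty$, or that $K=\infty$ and $\mathbb E\mathsf S^2<\infty$. Then the following hold for every fixed $t\ge1$.*

1. *Put $\tau=\tau_L^t$. The empirical law of $(S_{ij},R^t_{s,ij},S^t_{ij})$ converges weakly to the law of*
$$\big(\mathsf S,\ \mathsf R_\tau,\ \mathsf R_\tau-\xi^K_\tau(\mathsf R_\tau)/J^K_s(\tau)\big).$$
*The convergence is in $W_2$ if $\mathbb E\mathsf S^2<\infty$.*
2. *Put $v=\tau_s^t$. Then $W_2(\mu_n(R_L^t),\mu_v)\to0$, and the error of the RIE satisfies $|R_L^t-v\,b_v[R_L^t]-L|^2\to v\,a_L(v)$.*
3. *The errors and the residual satisfy*
$$|S-S^t|^2\to\tau_s^t,\qquad |L-L^{t+1}|^2\to\tau_L^{t+1},\qquad |Y-S^t-L^{t+1}|^2\to\tau_s^t+\tau_L^{t+1}.$$

For $K=\infty$ and an RI signal, parts 1 and 2 are [5, Conjecture 1].

## IV. Recovery Condition

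Write $\mathsf S=\sqrt{\zeta p_L}\,\widetilde{\mathsf S}$, where the law of $\widetilde{\mathsf S}$ is fixed and $\zeta>0$. If $\widetilde{\mathsf S}$ is centered with unit variance, then $\zeta$ is the power ratio of [5]. The functions
$$\bar a_s(x):=a_s(\zeta p_Lx),\qquad \bar a_L(x):=a_L(p_Lx),\qquad \bar\Psi_s(x):=\frac{x\bar a_s(x)}{1-\bar a_s(x)}$$
do not depend on $\zeta$. Let $d_L:=\bar a_L(0+)$, and let $d_s:=\limsup_{x\downarrow0}\bar a_s(x)$ be the upper MMSE dimension [21]. Put $D:=d_L+d_s$ and $\Delta_s:=\sup\bar a_s-d_s$. With $\bar a_L^{-1}:=0$ on $[d_L,1]$, the threshold of [5] is
$$\zeta_c:=\sup_{x>0}\zeta_{\rm req}(x),\qquad \zeta_{\rm req}(x):=\frac{\bar a_L^{-1}(1-\bar a_s(x))}{\bar\Psi_s(x)} .$$

Let $\mathcal E_{K,t}$ be the limit of $|L-L^{t+1}|^2+|S-S^t|^2$ for the iteration of order $K$. We say that *recovery holds* if $\mathcal E_{K,t}$ has infimum zero over finite $K$ and $t$.

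**Theorem 2 (Recovery regimes).** *Under Assumption 1, recovery holds if and only if $\zeta>\zeta_{\rm req}(x)$ for all $x>0$. Unless $D=1$ and $\Delta_s>0$, this is equivalent to $\zeta>\zeta_c$. More precisely:*

1. *If $D>1$, then $\zeta_c=\infty$.*
2. *If $D<1<D+\Delta_s$, then $0<\zeta_c<\infty$, and recovery fails at $\zeta=\zeta_c$.*
3. *If $D+\Delta_s\le1$, then $\zeta_c=0$.*
4. *If $D=1$ and $\Delta_s>0$, then recovery holds above $\zeta_c$ and fails below it. At a finite $\zeta_c$, it holds exactly when the supremum is not attained.*

*If $\mathbb E\mathsf S^2<\infty$, the OAMP algorithm of [5] satisfies $\mathcal E_{\infty,t}\to0$ as $t\to\infty$ exactly when recovery holds.*

*Finally, fix $\epsilon>0$. For $K=1,2,\dots$, run $K$ iterations of order $K$, and stop as soon as $|Y-S^t-L^{t+1}|^2<\epsilon$. If recovery holds, then with probability tending to one this procedure stops after a number of SVDs bounded independently of $n$, and its output satisfies*
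$$|L-L^{t+1}|^2+|S-S^t|^2<2\epsilon .$$

**Remark 1.** The last procedure takes only $Y$ and $\epsilon$ as input, and it covers noise without a mean, such as sparse Cauchy outliers. As in [5], recovery means vanishing normalized error, with $n\to\infty$ taken first. The failure statements concern the iteration (1), not all estimators.

## V. Examples and Sharpness

*Prescribed subspaces.* Let $A$ and $B$ have orthonormal columns, and let $M$ be as in case (a), for instance Gaussian. Assumption 1 then asks only that the projections $AA^\top$ and $BB^\top$ be flat. This follows from the strong incoherence condition A1 of [22] with any parameter $o(\sqrt n)$. An explicit example is $AA^\top=(I+H/\sqrt m)/2$, where $H$ is a Sylvester–Hadamard matrix.

*Factor models.* Case (a) includes signals with i.i.d. $\mathcal N(0,\Sigma)$ columns, for any deterministic $\Sigma$ whose powers are flat.

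*Non-Gaussian factors.* Let $L=XM/\sqrt n$, where $X$ and $M$ are independent with centered i.i.d. entries. Assume a finite fourth moment for $X$ and a finite variance for $M$. Theorems 1 and 2 then hold with the same SE as for Gaussian factors (Appendix D). In particular, the SE phase diagram for robust PCA in [5] is exact for binary or sparse factors as well.

*Sharpness.* Flatness cannot be weakened in Theorem 1.

**Theorem 3 (Necessity of flatness).** *Let $L=AM$, where $A\in\mathbb R^{m\times r}$ is deterministic with orthonormal columns, $r/m\to\gamma\in(0,1)$, and $M$ is standard Gaussian. Let $\mathsf S\sim(1-\rho)\delta_0+\rho\,\mathcal N(0,\sigma^2)$ with $0<\rho<1$ and $\sigma>0$, and let $K=\infty$. The following are equivalent:*

- *$AA^\top$ is flat.*
- *Parts 1 and 2 of Theorem 1 hold for every $t$.*
- *Parts 1 and 2 of Theorem 1 hold for $t=1$.*

## VI. Conclusion

We proved that the threshold predicted in [5] governs OAMP well beyond rotationally invariant signals, and that it can be reached without either prior. Our argument needs a random core $M$. Fully deterministic signals, and a number of iterations that grows with $n$ at an explicit rate, are not covered.

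## Appendix A. Entrywise and Matrix Products of Wiener Chaoses

This appendix develops the two product rules behind Theorem 1. Degrees and numbers of terms are fixed as $n\to\infty$.

### A. Tame Kernels

Let $G\in\mathbb R^{m\times n}$ and $G'\in\mathbb R^{r\times r'}$ be independent standard Gaussian matrices, and let $(g_x)$ list all their entries. We treat the *left* index sets $[m],[r]$ and the *right* index sets $[n],[r']$ as four disjoint sets. The *shape* of a matrix is its pair of index sets.

A *kernel* of degree $d\ge1$ is an array $f(\alpha;x_1,\dots,x_d)$, where $\alpha=(i,j)$ is a matrix position. It defines a random matrix through Wick products:
$$\mathcal I(f)_\alpha:=\sum_x f(\alpha;x)\,{:}g_{x_1}\cdots g_{x_d}{:}\,.$$
We call $x_1,\dots,x_d$ the *slots*. A set of slots is *proper* if it is neither empty nor full. We write $F\simeq F'$ if $\mathbb E\|F-F'\|_F^2=o(n^2)$.

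For arrays $u,u'$ indexed by slots only, we use the standard facts [23, Chs. 3 and 5]
$$\mathcal I(u)\mathcal I(u')=\sum_\pi\mathcal I(u\otimes_\pi u'),\qquad \mathbb E\,\mathcal I(u)^2\le d!\,\|u\|^2 .\tag{5}$$
Here $\pi$ runs over partial matchings between the slots of $u$ and those of $u'$, the operation $\otimes_\pi$ contracts the matched slots, and $\|u\|$ is the Euclidean norm. The perfect matchings give the expectation. Also, all $L^p$ norms with $p<\infty$ are equivalent on Gaussian polynomials of fixed degree.

For a set $T$ of indices of an array $u$, let $\|u\|_T$ be the operator norm of $u$ viewed as a map with inputs $T$ and all other indices as outputs. Three elementary rules apply:

- Fixing the value of an index does not increase this norm.
- Moving an index of range $O(n)$ between inputs and outputs costs a factor $O(\sqrt n)$.
- Contracting outputs of one array with inputs of another at most multiplies their norms.

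In particular, if $u$ is contracted with the indices $T$ of $u'$, then
$$\|u\otimes_\pi u'\|\le\|u\|\,\|u'\|_T\le\|u\|\,\|u'\| .\tag{6}$$

A kernel is *tame* if $\|f\|_T=O(1)$ for every nonempty set $T$ of slots, with $\alpha$ among the outputs. By the first two rules, a tame kernel satisfies
$$\max_\alpha\|f(\alpha)\|=O(1),\qquad \|f\|=O(n),\qquad \|f\|_{\{i\}\cup T}=O(\sqrt n)\tag{7}$$
for every set $T$ of slots. For $T=\emptyset$, use $\|f\|_{\{i\}}=\|f\|_{\{j\}\cup\{\text{all slots}\}}$. For tame $f,f'$, the covariance matrix
$$C(f,f')_{\alpha\alpha'}:=\mathbb E[\mathcal I(f)_\alpha\mathcal I(f')_{\alpha'}]$$
is bounded, and so is the contribution of each perfect matching to it.

Tameness is clearly preserved by transposition and by $f\mapsto PfQ$ for bounded $P,Q$. Define
$$(f\circ f')(\alpha):=f(\alpha)\otimes f'(\alpha),\qquad (f*f')(i,j):=\frac1{\sqrt n}\sum_kf(i,k)\otimes f'(k,j).$$
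For matrices, put $F*F':=FF'/\sqrt n$. Let $\mathcal T$ consist of the finite sums of matrices $\mathcal I(f)$ with $f$ tame and $\sqrt nP$ with $P$ bounded.

**Lemma 2 (Products of tame kernels).** *If $f,f'$ are tame, then so are $f\circ f'$ and $f*f'$. The class $\mathcal T$ is closed under $*$. For every proper set $T$ of slots and all scalars $c_\alpha$,*
$$\|f\circ f'\|_{\{i\}\cup T}=O(1),\tag{8}$$
$$\Big\|\sum_\alpha c_\alpha(f\circ f')(\alpha)\Big\|_T=O\big(\max_\alpha|c_\alpha|\big),\tag{9}$$
$$\max_\alpha\|(f*f')(\alpha)\|_T=O(n^{-1/2}).\tag{10}$$

**Proof.** Split a nonempty $T$ into sets $T_1,T_2$ of slots of $f,f'$. By symmetry, assume $T_1\ne\emptyset$. If $T$ is proper, we can at the same time arrange that $T_2$ is not full.

Let $F_\alpha,F'_\alpha$ be $f(\alpha),f'(\alpha)$ viewed as maps with inputs $T_1,T_2$. Then $\|\sum_\alpha F_\alpha^\top F_\alpha\|_{\rm op}=\|f\|_{T_1}^2=O(1)$. Since $\|F'_\alpha\|_{\rm op}=O(1)$, the kernel $f\circ f'$ is tame.

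If $T$ is proper, then also $\|\sum_\alpha F'_\alpha F_\alpha'^\top\|_{\rm op}=\|f'\|^2_{T_2^c}=O(1)$. For matrices $c_\alpha$, factor $\sum_\alpha c_\alpha\otimes F_\alpha\otimes F'_\alpha$ as the block row of the $F'_\alpha$, times the block diagonal of the $c_\alpha$, times the block column of the $F_\alpha$, each tensored with identities. Its norm is therefore $O(\max_\alpha\|c_\alpha\|_{\rm op})$. Matrix units $c_\alpha$ give (8), and scalars give (9). The same factorization of $\sum_kF_{ik}\otimes F'_{kj}$ gives (10).

Now consider the term of $\mathcal I(f)*\mathcal I(f')$ indexed by $\pi$ in (5). The empty matching gives $f*f'$. Let $T$ be a set of unmatched slots with $T_1\neq\emptyset$. First apply $f$ with inputs $T_1$. Then apply $f'$ with inputs $k$, $T_2$, and the matched slots. By (7), the norm is $n^{-1/2}\,O(1)\,O(\sqrt n)$, so this term is tame. If every slot is matched, the term is a deterministic matrix of norm at most $n^{-1/2}\|f\|_{\{i\}}\|f'\|_{\{j\}}=O(\sqrt n)$. ∎

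We record three consequences.

- On $\mathcal T$, the relation $\simeq$ is compatible with $*$. Indeed, $\|E*F\|_F^2=\operatorname{tr}\big(E^\top(E*F*F^\top)\big)$, and every element of $\mathcal T$ has mean squared Frobenius norm $O(n^2)$.
- For $F,F'\in\mathcal T$, the variance of $\langle F,F'\rangle$ tends to zero. Indeed, $\operatorname{tr}(F^\top F')=\sqrt n\operatorname{tr}(F^\top*F')$, and $\operatorname{tr}\mathcal I(f)$ has variance $O(n)$ because $C(f,f)$ is bounded.
- For the same reason, the average of the entries of $\mathcal I(f)$ tends to zero.

We also need a simple *pairing rule*. Suppose that arrays $u_1,u_2$ are matched against arrays $u_1',u_2'$, and that each of the four has a matched slot. After exchanging $u_1$ and $u_2$ if necessary, $u_1$ shares a slot with $u_1'$, and $u_2$ shares a slot with $u_2'$.

### B. Entrywise Products

In the next two definitions, all kernels have the shape of $G$ or of $G'$. The numbers $c(\cdot,\cdot)$ are constants, and they are zero for kernels of different shapes.

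- A *Gaussian family* is a collection of tame kernels such that each $C(z,z')-c(z,z')I$ is diffuse and, for each member $z$ and proper $T$, the average of $\|z(\alpha)\|_T$ over $\alpha$ tends to zero.
- A *letter* is a tame kernel of degree one, or a kernel $f\circ f'$ with $f,f'$ tame. A *circular family* is a collection of letters such that $\|C(w,w')-c(w,w')I\|_F=o(n)$ for all members $w,w'$.

**Lemma 3 (Entrywise product rule).** *Let $z_1,\dots,z_d$ be members of a Gaussian family with a common shape, repetitions allowed. Let $H(y_1,\dots,y_d)$ be the Wick polynomial ${:}y_1\cdots y_d{:}$ for the covariances $c(z_a,z_b)$. Then, with $H$ applied entrywise,*
$$\mathcal I(z_1\circ\cdots\circ z_d)\simeq H\big(\mathcal I(z_1),\dots,\mathcal I(z_d)\big).\tag{11}$$
*The products $z_1\circ\cdots\circ z_d$ with $d\ge2$ form a circular family.*

**Proof.** For the finitely many kernels involved, let $\eta_\alpha$ be the largest of the norms $\|z(\alpha)\|_T$ with $T$ proper and of the absolute entries in row $\alpha$ of the matrices $C(z,z')-c(z,z')I$. These numbers are bounded, and their average tends to zero.

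Apply (5) to $\mathcal I(z_1)_\alpha\,\mathcal I(z_2\circ\cdots\circ z_d)_\alpha$. Suppose that $z_1$ and some $z_a$ share a set of slots that is proper in one of them. By (6), that term has $L^2$ norm $O(\eta_\alpha)$. Every other nonempty matching contracts $z_1$ fully with a single $z_a$. For each $a$, these matchings sum to the product with $z_a$ omitted, multiplied by $C(z_1,z_a)_{\alpha\alpha}=c(z_1,z_a)+O(\eta_\alpha)$. This is the recursion that defines $H$. By induction and equivalence of $L^p$ norms, the two sides of (11) differ by $O(\eta_\alpha)$ in $L^2$ at position $\alpha$.

Next, write two products with at least two factors as $w=f_1\circ f_2$ and $w'=f_1'\circ f_2'$. Fix $\alpha$ and a perfect matching. By the pairing rule, we may assume that $f_l$ shares a slot with $f_l'$ for $l=1,2$. Let $u_l(\alpha')$ be the contraction of $f_l(\alpha)$ with $f'_l(\alpha')$. Tameness and (6) give $\sum_{\alpha'}\|u_l(\alpha')\|^2=O(1)$. The matching contributes at most $\|u_1(\alpha')\|\|u_2(\alpha')\|$ in absolute value to $C(w,w')_{\alpha\alpha'}$. Hence all rows of $C(w,w')$ have $\ell^1$ norm $O(1)$. By symmetry, so do all columns.

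A matching that does not pair whole factors $z_a$ with whole factors $z_b'$ contributes $O(\eta_\alpha+\eta_{\alpha'})$, again by (6). The other matchings sum to $c\,\delta_{\alpha\alpha'}+O(\eta_\alpha)$. Here $c$ is the permanent of $(c(z_a,z_b'))_{a,b}$, or zero if the numbers of factors differ. Thus $E:=C(w,w')-cI$ satisfies
$$\|E\|_F^2\le O(1)\sum_{\alpha,\alpha'}|E_{\alpha\alpha'}|(\eta_\alpha+\eta_{\alpha'})=o(n^2).\qquad∎$$

### C. Matrix Products

Fix a circular family. A *coefficient* is a bounded matrix whose index sets are both left or both right. A *word* of length $k\ge1$ is a kernel
$$\omega=P_0w_1^\#*P_1w_2^\#*\cdots*P_{k-1}w_k^\#P_k ,$$
where the $P_l$ are coefficients and each $w_l^\#$ is a letter or its transpose. Adjacent index sets must agree, so the transposes alternate. A word of length zero is a deterministic matrix $\omega=\mathcal I(\omega)=\sqrt nP_0$. In the formulas below, a term containing a vanishing factor $c(\cdot,\cdot)$ or $\delta_{kk'}$ is read as zero.

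Each slot consists of a left (row) index and a right (column) index. We call a kernel *separable* if each slot is supported on only one of $G,G'$, and the kernel is a function of its left indices times a function of its right indices. Entrywise products and words preserve separability.

**Lemma 4 (Matrix product rule).** *For a letter $w$ and a word $\omega=Pw_1^\#*\omega_1$,*
$$\mathcal I(w^\#)*\mathcal I(\omega)\simeq\mathcal I(w^\#*\omega)+c(w,w_1)\frac{\operatorname{tr}P}{n}\,\mathcal I(\omega_1).\tag{12}$$
*For words $\omega,\omega'$ of the same shape and of lengths $k,k'$,*
$$\frac1{n^2}\mathbb E\operatorname{tr}\big(\mathcal I(\omega)^\top\mathcal I(\omega')\big)=\delta_{kk'}\prod_{l=1}^kc(w_l,w_l')\prod_{l=0}^k\frac{\operatorname{tr}P_l^\top P_l'}n+o(1).\tag{13}$$
*If these words are separable and have the shape of $G$, then*
$$\big\|C(\omega,\omega')-\kappa\,(P_0P_0'^\top)\otimes(P_k^\top P_k')\big\|_F=o(n),\tag{14}$$
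*where $\kappa:=\delta_{kk'}\prod_{l=1}^kc(w_l,w'_l)\prod_{l=1}^{k-1}n^{-1}\operatorname{tr}P_l^\top P_l'$.*

Equation (12) is the Wick recursion of free probability; compare [24].

**Proof.** *Recursion.* By symmetry, take $w^\#=w$. Put $y:=Pw_1^\top$. Each term of (5) is a contraction of
$$\frac1n\sum_{p,q}w(i,p)\otimes y(p,q)\otimes\omega_1(q,j).$$
Let $T,U_1,U_2$ be the matched slots of $w,y,\omega_1$. The empty matching gives $w*\omega$. In each of the next three cases, the resulting array has Euclidean norm $O(\sqrt n)$ and is therefore negligible.

*Case 1: $T$ is proper.* By (8), $\|w\|_{\{p\}\cup T}=O(1)$. By (6), the norm is $n^{-1/2}O(\|\omega\|)=O(\sqrt n)$.

*Case 2: $T$ is full and $U_1$ is not.* By (6) and $\|w\|=O(n)$, it suffices to show that $\|\omega\|_{\{p\}\cup U_1\cup U_2}=O(1)$.

If $U_1\ne\emptyset$, apply $y$ with inputs $p,U_1$, and then $\omega_1$ with inputs $q,U_2$. By (8) and (7), the norm is $n^{-1/2}O(1)O(\sqrt n)$.

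If $U_1=\emptyset$, then $U_2\neq\emptyset$. Apply $\omega_1$ with inputs $U_2$, and then $y$ with inputs $p,q$. Both maps have norm $O(1)$ by tameness.

*Case 3: $T$ and $U_1$ are full and $U_2\ne\emptyset$.* Then $w$ has degree at least two, so $w=f_1\circ f_2$. By the pairing rule, we may assume that $f_1$ shares a slot with $y$ and that $f_2$ shares a slot with $\omega_1$. Fix $(i,p)$. By tameness and (6), the contraction of $f_1(i,p)$ with $y(p,\cdot)$ has norm $O(1)$. So does the contraction of $f_2(i,p)$ with $\omega_1$, and hence so does the contraction of these two arrays with each other. After the sum over $p$ with weight $1/n$, each row $i$ has norm $O(1)$. The total norm is $O(\sqrt n)$.

The remaining matchings contract $w$ fully with $w_1$. They sum to $Q\,\mathcal I(\omega_1)$, where
$$Q_{iq}=\frac1n\sum_{p,p'}C(w,w_1)_{(i,p),(q,p')}P_{pp'} .$$
By Cauchy–Schwarz, $Q$ differs from $c(w,w_1)n^{-1}(\operatorname{tr}P)I$ by $n^{-1}o(n)\|P\|_F=o(\sqrt n)$ in Frobenius norm. Since $\|\omega_1\|_{\{q\}}=O(\sqrt n)$, this proves (12).

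*Inner products.* Assume $k\le k'$ and use induction on $k$. The case $k=0$ is immediate, because words of positive length are centered. Otherwise, write $\omega=P_0w_1^\#*\omega_1$ and $\omega'=P'_0w_1'^\#*\omega_1'$.

By (12), we may replace $\mathcal I(\omega)$ by $P_0\mathcal I(w_1^\#)*\mathcal I(\omega_1)$. The correction is absent for $k=1$. For $k\ge2$ it has length $k-2<k'$ and contributes $o(1)$ by induction. Move $P_0\mathcal I(w_1^\#)$ to the other side of the inner product and apply (12) there. This produces a word of length $k'+1$, which again contributes $o(1)$, and the term
$$c(w_1,w_1')\,n^{-1}\operatorname{tr}(P_0^\top P_0')\,\mathcal I(\omega_1').$$
The induction hypothesis for $\omega_1,\omega_1'$ gives (13).

*Covariances.* By separability, each perfect matching contributes a Kronecker product $Q\otimes Q'$ to $C(\omega,\omega')$. This product is bounded, so after rescaling both factors are bounded. Thus the difference $E$ in (14) is a finite sum of such products. For any bounded $Q,Q'$,
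$$\operatorname{tr}\big(C(\omega,\omega')^\top(Q\otimes Q')\big)=\mathbb E\operatorname{tr}\big(\mathcal I(\omega)^\top\mathcal I(Q\omega'Q'^\top)\big).$$
Since (13) holds for arbitrary coefficients, it gives $\operatorname{tr}(E^\top(Q\otimes Q'))=o(n^2)$. Summing over the products that make up $E$ yields $\|E\|_F^2=o(n^2)$. ∎

## Appendix B. Proof of Gaussian Equivalence

We construct two asymptotically orthogonal classes of random matrices, and show that each module sends errors from one class to the other.

### A. Two Classes of Errors

Let $e,e'$ be the degree-one kernels of $G,G'$. They are tame and separable. Put $\mathcal X:=\{e'\}$ in case (a), and $\mathcal X:=\{e'^{\circ d}:d\ge1\}$ in case (b). The matrix $\mathcal I(e'^{\circ d})$ is the $d$th Hermite polynomial applied entrywise to $G'$.

Call a coefficient *admissible* if it is a fixed linear combination of products of $A,A^\top$, or of products of $B,B^\top$, including the empty product. If its two index sets coincide, its normalized trace converges by Assumption 1. From $\mathcal W_0:=\{e\}$, define two increasing sequences of families of separable kernels:

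- $\mathcal Z_j$ consists of the words with the shape of $G$, with letters in $\mathcal X\cup\mathcal W_j$ and admissible coefficients. A word $P_0wP_1$ with $w\in\mathcal W_j$ is included only if $P_0$ or $P_1$ is diffuse.
- $\mathcal W_{j+1}$ consists of $e$ and all $\circ$-products of two or more members of $\{e\}\cup\mathcal Z_j$.

**Lemma 5.** *For every $j$, the family $\mathcal X\cup\mathcal W_j$ is circular, and the family $\{e\}\cup\mathcal Z_j$ is Gaussian. In case (b), the latter remains Gaussian when $e'$ is added. Moreover, $\langle\mathcal I(z),\mathcal I(w)\rangle\to0$ for $z\in\mathcal Z_j$ and $w\in\mathcal W_j$.*

**Proof.** The family $\mathcal X\cup\mathcal W_0$ is circular by orthogonality of Hermite polynomials. Suppose that $\mathcal X\cup\mathcal W_j$ is circular, and let $z\in\mathcal Z_j$.

We first check the condition on $\|z(\alpha)\|_T$. It follows from (10) if $z$ has length greater than one, and it is vacuous in degree one. Otherwise $z=P_0(f\circ f')P_1$, with $P_0$ or $P_1$ diffuse. For a letter in $\mathcal X$, this is the extra hypothesis of case (b). By (9), $\|z(\alpha)\|_T$ is at most a constant times the largest absolute entry in row $\alpha$ of $P_0\otimes P_1^\top$. Its average tends to zero, because the Kronecker product of a diffuse matrix and a bounded matrix is diffuse.

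In (14), $\kappa$ converges, and the two Kronecker factors are polynomials in $AA^\top$ and $BB^\top$. They are flat, and hence so is their product. Thus all covariances in $\{e\}\cup\mathcal Z_j$ are flat. The covariance $C(z,e')$ vanishes unless $z=P_0e'P_1$. It then equals $P_0\otimes P_1^\top$, which is diffuse in case (b).

By (13), the last assertion needs checking only for $z=P_0w'P_1$ with $w'\in\mathcal W_j$. There it follows from $\operatorname{tr}P_0\operatorname{tr}P_1=o(n^2)$.

Finally, Lemma 3 shows that $\mathcal X\cup\mathcal W_{j+1}$ is circular, since $e$ and $e'$ are uncorrelated with all kernels of higher degree. ∎

Let $\mathcal Z$ and $\mathcal W$ be the linear spans, with constant scalars, of the matrices $\mathcal I(z)$ for $z\in\bigcup_j\mathcal Z_j$ and $\mathcal I(w)$ for $w\in\bigcup_j\mathcal W_j$. Let $\overline{\mathcal Z}$ and $\overline{\mathcal W}$ be their closures under
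$$\operatorname{dist}(F,F'):=\inf\{\epsilon>0:\ \mathbb P(|F-F'|>\epsilon)\to0\}.$$

### B. Representation of the Model

We realize $S=h(G)$ entrywise, with $h$ nondecreasing. We claim that $M$ can be coupled with $G'$, independently of $G$, so that $L$ is a limit in $\operatorname{dist}$ of matrices
$$L'=A\,p[X]\,B^\top,\qquad p\text{ an odd polynomial},\quad X\in\operatorname{span}\mathcal I(\mathcal X).\tag{15}$$

In case (b), write $M$ as an entrywise function of $G'$. Truncate its Hermite expansion and use the law of large numbers.

In case (a), give $M$ and $G'$ the same Haar singular vectors, with singular values in decreasing order. The quantile functions of $\mu_n(M)$ and $\mu_n(G')$ converge in $L^2[0,1]$. The limit law for $G'$ has compact support and no atoms. The first limiting quantile function is therefore a function of the second. That function can be approximated in $L^2$ of this law by odd polynomials, which proves the claim.

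By repeated use of (12), each $L'$ agrees up to $\simeq$ with a combination of words in $\mathcal X$. Hence $L\in\overline{\mathcal Z}$. Also $\|L'\|_{\rm op}=O(\sqrt n)$ with probability tending to one. This follows from the norm bound for centered i.i.d. matrices with finite fourth moment [25].

### C. The Entrywise Module

**Lemma 6.** *Let $Z\in\overline{\mathcal Z}$ satisfy $|Z|^2\to\tau>0$, and let $\mathsf Z\sim\mathcal N(0,\tau)$ be independent of $\mathsf S$. Then the empirical law of $(S_{ij},Z_{ij})$ converges weakly to the law of $(\mathsf S,\mathsf Z)$.*

*Let $\chi(s,z)$ be continuous and $O(1+|z|)$. If $\mathbb E\mathsf S^2<\infty$, growth $O(1+|s|+|z|)$ is also allowed. Then $|\chi(S,Z)|^2\to\mathbb E\chi(\mathsf S,\mathsf Z)^2$. If moreover $\mathbb E\chi=\mathbb E[\mathsf Z\chi]=0$, then $\chi(S,Z)\in\overline{\mathcal W}$.*

**Proof.** Let $Z'\in\mathcal Z$ satisfy $|Z'|^2\to\tau$. After rescaling, such matrices approximate $Z$ arbitrarily well. Lemma 5 gives $\langle G,Z'\rangle\to0$. Let $H_{a,b}$ be the product Hermite polynomials for $\mathcal N(0,1)\otimes\mathcal N(0,\tau)$.

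By (11) and multilinearity, $H_{a,b}(G,Z')$ agrees up to $\simeq$ with an element of $\mathcal W$, unless $(a,b)$ is $(0,0)$ or $(0,1)$. Its entries average to zero in the limit unless $(a,b)=(0,0)$. Thus all empirical moments of $(G,Z')$ converge to the Gaussian ones. By approximation, the empirical law of $(G,Z)$ converges in $W_2$ to $\mathcal N(0,1)\otimes\mathcal N(0,\tau)$. Since $h$ is continuous almost everywhere, the first assertion follows.

Put $\tilde\chi(g,z):=\chi(h(g),z)$. Its square is uniformly integrable under the empirical laws, by the $W_2$ convergence and, where needed, the law of large numbers for $S$. Hence
$$|(\tilde\chi-\chi_1)(G,Z)|^2\to\mathbb E(\tilde\chi-\chi_1)^2$$
for every bounded Lipschitz $\chi_1$. Taking $\chi_1=0$ gives the second assertion.

For the last assertion, choose $\chi_1$ and a Hermite truncation $q$ of $\tilde\chi$, both within $\epsilon$ of $\tilde\chi$ in $L^2$. Then choose $Z'$ with $\operatorname{Lip}(\chi_1)\operatorname{dist}(Z,Z')\le\epsilon$. This gives $\operatorname{dist}(\chi(S,Z),q(G,Z'))\le4\epsilon$. By hypothesis, $q$ contains neither $H_{0,0}$ nor $H_{0,1}$, so $q(G,Z')\in\overline{\mathcal W}$. ∎

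### D. The Spectral Module

**Lemma 7.** *Let $W\in\overline{\mathcal W}$ satisfy $|W|^2\to v>0$, and put $R:=L+W$. Let $\varphi$ be continuous, odd, and of linear growth. With $\lambda:=\int\varphi\,b_v\,d\mu_v$,*
$$W_2(\mu_n(R),\mu_v)\to0,\qquad \langle\varphi[R],W\rangle\to v\lambda,\qquad \varphi[R]-\lambda W\in\overline{\mathcal Z}.$$

**Proof.** We first prove these three assertions for some deterministic law and some constant $\lambda$, both unchanged when $W$ is replaced by $\sqrt vG$. We identify them at the end.

*Step 1: Polynomials.* Take $L'$ as in (15) and $W'\in\mathcal W$ with $|W'|^2\to v$. Put $R':=L'+W'$, and let $\varphi$ be an odd polynomial. By multilinearity, (12) and (13) hold with $W'$ treated as a single letter, with $c(W',W')=v$ and $c(W',x)=0$ for $x\in\mathcal X$.

Repeated use of (12) expands $\varphi[R']$, up to $\simeq$, into words with admissible coefficients. The form of this expansion depends on $W'$ only through $v$. Every word lies in $\mathcal Z$, except those of the form $P_0W'P_1$. There $P_0-c_0I$ and $P_1-c_1I$ are diffuse for some constants $c_0,c_1$, so $P_0W'P_1-c_0c_1W'\in\mathcal Z$. Hence $\varphi[R']-\lambda W'\in\overline{\mathcal Z}$ for a constant $\lambda$. Lemma 5 then gives $\langle\varphi[R'],W'\rangle\to v\lambda$.

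By (13), $\langle\varphi[R'],R'\rangle$ also converges, to a limit that depends on $W'$ only through $v$. These quantities include all even moments of $\mu_n(R')$. The choice $W'=\sqrt vG$ shows that the limiting moments belong to a compactly supported law. Therefore $\mu_n(R')$ converges to that law, tested against all continuous functions of polynomial growth.

*Step 2: Approximation.* We use
$$|\varphi[R]-\varphi_1[R]|^2=\int(\varphi-\varphi_1)^2\,d\mu_n(R)\tag{16}$$
and
$$W_2(\mu_n(R),\mu_n(R'))\le|R-R'|,\qquad |\varphi[R]-\varphi[R']|\le\operatorname{Lip}(\varphi)\,|R-R'|.\tag{17}$$
The first inequality in (17) is Mirsky's. The second is the Frobenius Lipschitz bound for functions of symmetric matrices, applied to the symmetric dilations.

By (16) and polynomial approximation, Step 1 extends to odd Lipschitz $\varphi$. For fixed Lipschitz $\varphi$, let $(L',W')$ tend to $(L,W)$. By (17), the limit laws and the constants $\lambda$ form Cauchy sequences, and the three assertions pass to the limit. A second use of (16) covers continuous $\varphi$ of linear growth.

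*Step 3: Identification.* Take $W=\sqrt vG$, which is independent of $L$. The limit law is then $\mu_v$. Suppose that $\varphi$ is $C^1$ with $\varphi$ and $\varphi'$ bounded. Then $\langle\varphi[R],W\rangle$ is uniformly integrable, and Gaussian integration by parts gives $\lambda=\operatorname{Div}_{\mu_v}(\varphi)$. Now use (2), and extend to general $\varphi$ by (16). ∎

The same moment argument with $W=0$ shows that $\mu_n(L)$ converges in $W_2$. Only $o(n)$ singular values of $M$ exceed a fixed multiple of $\sqrt n$, by hypothesis in case (a) and by the Marchenko–Pastur law in case (b). The limit therefore has compact support, as stated in Section II.

### E. Proof of Theorem 1

Put $Z^t:=L-L^t$ and $W^t:=S-S^t$. Then $R_s^t=S+Z^t$ and $R_L^t=L+W^t$, and (1) becomes
$$W^t=\psi_t(S+Z^t)-Z^t,\qquad Z^{t+1}=\varphi_t[L+W^t]-W^t .$$
We show by induction that $Z^t\in\overline{\mathcal Z}$ and $|Z^t|^2\to\tau:=\tau_L^t$. This holds for $Z^1=L$.

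*Entrywise step.* Put $\psi:=\xi_\tau^K/J_s^K(\tau)$.

First let $K<\infty$. In the basis of powers of $\tanh$, let $\Gamma$ be the Gram matrix in (3) and $\delta$ the constraint vector. When $\Gamma$ is invertible, the minimizer has coefficients $\Gamma^{-1}\delta/(\delta^\top\Gamma^{-1}\delta)$. By Lemma 6, $\Gamma$ and $\delta$ converge to their values under the law of $\mathsf R_\tau$. The limit of $\Gamma$ is positive definite because this law has a density. The limit of $\delta$ is nonzero because $\tanh'>0$. Since $\mathbb Eu'(\mathsf R_\tau)=\mathbb E[u(\mathsf R_\tau)\xi_\tau(\mathsf R_\tau)]$ for $u\in\mathcal D_s^K$, the limiting minimizer is $\psi$. Thus $\|\psi_t-\psi\|_\infty\to0$.

For $K=\infty$, we have $\psi_t=\psi$, and we check that it has linear growth. As in [26], Jensen's inequality gives
$$e^{\tau\xi_\tau(y)^2/2}\le\mathbb E\big[e^{\mathsf Z^2/(2\tau)}\mid\mathsf R_\tau=y\big]=\frac1{\sqrt{2\pi\tau}\,q_\tau(y)}.$$
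Linear growth follows, since $q_\tau(y)\ge c\,e^{-(|y|+C)^2/(2\tau)}$ for some constants $c,C>0$.

In both cases $\mathbb E\psi(\mathsf R_\tau)=0$, because $\xi_\tau$ is centered and $\mathcal D_s^K$ contains the constants. Also $\mathbb E[\mathsf Z\psi(\mathsf R_\tau)]=\tau\,\mathbb E[\xi_\tau\psi]=\tau$. Lemma 6 with $\chi(s,z)=\psi(s+z)-z$ gives
$$W^t\in\overline{\mathcal W},\qquad |W^t|^2\to1/J_s^K(\tau)-\tau=\tau_s^t=:v .$$
Part 1 follows from the weak convergence and the convergence of second moments in Lemma 6.

*Spectral step.* Put $\varphi:=b_v^K/J_L^K(v)$. Lemma 7 gives $\mu_n(R_L^t)\to\mu_v$ in $W_2$. For $K<\infty$, the preceding argument and (2) give $\|\varphi_t-\varphi\|_\infty\to0$. Since $\int\varphi\,b_v\,d\mu_v=1$, Lemma 7 yields
$$Z^{t+1}\in\overline{\mathcal Z},\qquad |Z^{t+1}|^2\to1/J_L^K(v)-2v+v=\tau_L^{t+1}.$$
This closes the induction.

The residual in part 3 equals $\varphi_t[R_L^t]$. Its squared norm tends to $1/J_L^K(v)=v+\tau_L^{t+1}$. Finally, the error of the RIE is $W^t-v\,b_v[R_L^t]$. By Lemma 7, its squared norm tends to $v-v^2J_L(v)=v\,a_L(v)$. ∎

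## Appendix C. Proof of the Recovery Regimes

We prove Theorem 2. The first subsection adapts [5, App. D] to an arbitrary noise law.

### A. The Recursion of Infinite Order

By Lemma 1, $\Phi:=\Phi_L\circ\Phi_s$ is continuous, nondecreasing, positive, and at most $p_L$ on $(0,\infty)$. For $K=\infty$, the sequence $\tau_L^t$ is therefore nonincreasing. If $\Phi(\tau)\ge\tau$ for some $\tau>0$, then $\tau\le p_L$ and all iterates are at least $\tau$. Conversely, a positive limit is a fixed point.

Hence $\tau_L^t\to0$ exactly when $\Phi(\tau)<\tau$ for all $\tau>0$. In that case $\tau_s^t\to0$ too, because $\Phi_L$ is positive and nondecreasing. With $\tau=\zeta p_Lx$,
$$\Phi(\tau)<\tau\iff\bar a_s(x)+\bar a_L(\zeta\bar\Psi_s(x))<1\iff\zeta>\zeta_{\rm req}(x).$$
We now examine $\zeta_{\rm req}$ in each regime.

*Case $D>1$.* Take $x_k\downarrow0$ with $\bar a_s(x_k)\to d_s$. If $d_s<1$, the numerator of $\zeta_{\rm req}(x_k)$ has a positive limit and the denominator tends to zero. If $d_s=1$, the numerator diverges and the denominator is bounded by monotonicity. Thus $\zeta_c=\infty$.

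*Case $D<1<D+\Delta_s$.* The quantity $\bar a_s(x)$ is the MMSE of a standard Gaussian $\mathsf N$ given $\mathsf N+\widetilde{\mathsf S}/\sqrt x$. Estimating $\mathsf N$ by this observation, clipped at a large level, shows that $\bar a_s(x)\to0$ as $x\to\infty$. So the continuous function $\zeta_{\rm req}$ vanishes near zero and near infinity. It is positive somewhere, and hence attains a finite positive maximum.

*Case $D+\Delta_s\le1$.* Here $1-\bar a_s\ge d_L$, so $\zeta_{\rm req}\equiv0$.

The fourth case is a restatement of the criterion.

### B. Finite Order and the Stopping Rule

Write $\tau_\bullet^{t,K}$ for the variances (4) of order $K$. Theorem 1 gives $\mathcal E_{K,t}=\tau_s^{t,K}+\tau_L^{t+1,K}$. Since $\Phi_\bullet^K\ge\Phi_\bullet$ and $\Phi_\bullet$ is nondecreasing, induction gives $\tau_\bullet^{t,K}\ge\tau_\bullet^{t,\infty}$.

Polynomials in $\tanh$ are dense in $L^2$ of any law on $\mathbb R$. The odd ones are dense in $L^2(\mu_\tau)$, because $\mu_\tau$ is carried by $(0,\infty)$. Thus $J_\bullet^K\uparrow J_\bullet$. Each $J_\bullet^K$ equals $\delta^\top\Gamma^{-1}\delta$ evaluated under the reference law, and is continuous in $\tau$. By Dini's theorem, the convergence is locally uniform. Hence $\tau_\bullet^{t,K}\to\tau_\bullet^{t,\infty}$ as $K\to\infty$, for each $t$.

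It follows that recovery holds exactly when the recursion of infinite order tends to zero. When $\mathbb E\mathsf S^2<\infty$, Theorem 1 identifies this with $\mathcal E_{\infty,t}\to0$.

If recovery holds, there are $t_0\le K_0<\infty$ with $\mathcal E_{K_0,t_0}<\epsilon$. By part 3 of Theorem 1, the procedure stops no later than this pair with probability tending to one. On the finitely many pairs with $t\le K\le K_0$, the squared residual and the total squared error differ by $o(1)$ in probability. This proves the error bound. ∎

## Appendix D. Sharpness and Non-Gaussian Factors

### A. Proof of Theorem 3

Put $\Pi:=AA^\top$. If $\Pi$ is flat, Theorem 1 applies. It remains to deduce flatness from parts 1 and 2 at $t=1$.

*Diagonal entries.* We have $L_{ij}\sim\mathcal N(0,\Pi_{ii})$ with $\Pi_{ii}\le1$, and $p_L=\gamma$. By part 1, the average of these laws converges to $\mathcal N(0,\gamma)$. Comparing fourth moments gives
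$$\frac1m\sum_i(\Pi_{ii}-\gamma)^2\to0 .$$
Rescale the rows with $\Pi_{ii}\ge\gamma/2$ to have variance $\gamma$, and replace the other rows by independent $\mathcal N(0,\gamma)$ entries. The resulting matrix $L'$ satisfies $|L-L'|\to0$. Its column covariance $\Pi'$ is bounded, has constant diagonal $\gamma$, and satisfies $\|\Pi-\Pi'\|_F^2=o(m)$.

*Off-diagonal entries.* Let $\psi:=\xi_\gamma/J_s(\gamma)$ and $v:=\tau_s^1$. Explicitly,
$$\xi_\gamma(y)=y\Big(\frac{1-\theta(y)}{\gamma}+\frac{\theta(y)}{\gamma+\sigma^2}\Big),$$
where $\theta(y)$ is an increasing logistic function of $y^2$. So $\psi$ is odd and Lipschitz. Since $R_L^1=\psi(Y)$, part 2 and (17) show that $R:=\psi(L'+S)$ satisfies $\mu_n(R)\to\mu_v$.

The columns of $R$ are i.i.d. and centered. Let $\Sigma$ be their covariance, and put $u(z):=\mathbb E\psi(\mathsf S+z)$. The Hermite expansion of the odd function $u$ gives
$$\Sigma_{ii}=\gamma+v,\qquad \Sigma_{ij}=\Pi'_{ij}+\sum_{k\ge3\ \rm odd}c_k(\Pi'_{ij})^k\quad(i\ne j),$$
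with constants $c_k\ge0$. The linear coefficient is one because $\mathbb E\psi'(\mathsf R_\gamma)=1$.

Some $c_k$ is positive. Otherwise $u(z)=z$, whereas the Cramér–Rao bound gives
$$\lim_{z\to\infty}\frac{u(z)}z=\frac1{(\gamma+\sigma^2)J_s(\gamma)}\le\frac{\gamma+\rho\sigma^2}{\gamma+\sigma^2}<1 .$$
For such a $k$,
$$\|\Sigma\|_F^2\ge\|\Pi'+vI\|_F^2+2c_k\sum_{i\ne j}(\Pi'_{ij})^{k+1}.\tag{18}$$

Given the support of $S$, the matrix $R$ is an odd $O(1)$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and a net argument give $\mathbb E\|R\|_{\rm op}^8=O(n^4)$. Hence the expected fourth moment of $\mu_n(R)$ converges to that of $\mu_v$. Independence of the columns and Jensen's inequality give
$$\mathbb E\int s^4\,d\mu_n(R)\ge\frac{n-1}{mn}\|\Sigma\|_F^2+\frac mn(\gamma+v)^2 .$$
The same computation for Gaussian columns gives
$$\int s^4\,d\mu_v=\lim\frac1m\|\Pi+vI\|_F^2+\beta(\gamma+v)^2 .$$
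By (18), $\sum_{i\ne j}(\Pi'_{ij})^{k+1}=o(m)$. Since $\sum_{i,j}(\Pi'_{ij})^2=O(m)$, Hölder's inequality gives $\sum_{i\ne j}(\Pi'_{ij})^4=o(m)$. Thus $\Pi'$ is flat, and so is $\Pi$. ∎

### B. Products of i.i.d. Matrices

Let $A=X/\sqrt n$ and $B=I$, with $X$ as in Section V. First suppose that $X$ is a centered entrywise polynomial of a Gaussian matrix. By (12),
$$\sqrt n\,(AA^\top)^k\simeq c_k\sqrt n\,I+F,\qquad \sqrt n\,(AA^\top)^kA\simeq F',$$
where $F,F'$ are sums of matrices $\mathcal I(f)$ with $f$ tame. The constant $c_k$ depends only on the entry variance and the dimension ratios.

The entries of $F$ and $F'$ have bounded fourth moments, so their row maxima have mean $O(n^{1/4})$. Hence the average row maxima of $(AA^\top)^k-c_kI$ and $(AA^\top)^kA$ tend to zero in probability.

By [25], a centered i.i.d. matrix with finite fourth moment and variance $\epsilon^2$ has norm at most $C\epsilon\sqrt n$ with probability tending to one. Here $C$ depends only on the dimension ratios. So $A$ is bounded, and Hermite truncation approximates a general $A$ in operator norm. The conclusion on row maxima therefore holds for general $X$.

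Every subsequence thus has a further subsequence along which Assumption 1(b) holds almost surely, and Theorems 1 and 2 apply conditionally on $A$. By (12) and (13), the limit of $\mu_n(L)$ depends only on the $c_k$, the dimension ratios, and the entry variance of $M$. The SE is therefore the same as for Gaussian factors.
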